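\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diam}{diam}

\title{Online nearest neighbor classification by counting first visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta and So proved that the 1-nearest neighbor rule has a vanishing mistake rate against dominated adversaries, for every concept with essentially countable boundary on a separable metric space. We give a simpler proof. It charges mistakes to first visits to the sets of a countable base, and bounds the remaining ones by a union bound.
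\end{abstract}

\section{Introduction}
In \emph{realizable online classification}, an unknown concept $c : \X \to \mathcal{Y}$ labels the points of a metric space $(\X,\rho)$, and a learner guesses these labels one instance at a time. The \emph{nearest neighbor rule} \citep{fix1951} proceeds as follows. In round $t = 1,2,\ldots$
\begin{itemize}
  \item[-] an instance $x_t \in \X$ arrives,
  \item[-] the rule predicts $\hat y_t = c(x_s)$, where $x_s$ is a closest point to $x_t$ among $x_1,\ldots,x_{t-1}$,
  \item[-] it is told $y_t = c(x_t)$ and pays $\ell(x_t,y_t,\hat y_t)$.
\end{itemize}
The first prediction and the choice among tied neighbors are arbitrary. The loss $\ell$ is non-negative, bounded, and zero on correct predictions. So the cumulative loss, and with it the regret against any comparator class, is at most a constant multiple of the number of mistakes,
\[M_T := \#\{t \leq T : \hat y_t \neq y_t\}.\]
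\citet{ds2023} found general conditions under which $M_T = o(T)$.

\paragraph{Question} How little geometry and probability does their theorem need?

\subsection{Worst-case and dominated adversaries}
The instances must be restricted in some way. As Dasgupta and So observe, for a threshold at the origin of $\mathbb{R}$, the sequence $x_t = (-1/3)^t$ causes a mistake in every round after the first. Their model prevents the adversary from aiming this precisely.

\begin{definition}[Dominated adversary]
Let $\nu$ be a Borel measure on $\X$. A family $\M$ of Borel probability measures is \emph{uniformly dominated} by $\nu$ if, for every $\epsilon > 0$, there is a $\delta > 0$ such that $\mu(A) < \epsilon$ whenever $\mu \in \M$ and $\nu(A) < \delta$. A \emph{$\nu$-dominated adversary} has such a family. In round $t$ it picks $\mu_t \in \M$ with full knowledge of the past, and $x_t$ is drawn from $\mu_t$.
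\end{definition}

An example is the \emph{$\sigma$-smoothed} adversary of \citet{haghtalab2020}, for which $\mu_t \leq \nu/\sigma$.

\subsection{Main result}
The \emph{margin} of a point and the \emph{boundary} of the concept are
\[m(x) := \inf\{\rho(x,x') : c(x') \neq c(x)\} \qquad\text{and}\qquad \partial\X := \{x : m(x) = 0\},\]
where $\inf\varnothing = \infty$.

\begin{assumption}[Boundary condition]\label{ass:boundary}
We have $\partial\X = N \cup Z$, with $N$ countable and $\nu(Z) = 0$.
\end{assumption}

\begin{theorem}[Convergence of nearest neighbor; {\citealp[Theorem 4]{ds2023}}]\label{thm:main}
Let $(\X,\rho)$ be separable, let $\nu$ be a finite Borel measure, and let $c$ satisfy Assumption~\ref{ass:boundary}. Against any $\nu$-dominated adversary, the nearest neighbor rule satisfies
\[\lim_{T\to\infty}\,\frac1T \sum_{t=1}^T \ell(x_t,y_t,\hat y_t) = 0 \quad \text{a.s.}\]
\end{theorem}

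Sections~\ref{sec:prelim} and~\ref{sec:proof} contain the whole proof. The only results it quotes are continuity of measure and the first Borel--Cantelli lemma. Section~\ref{sec:rates} derives a rate from the same inequality.

\subsection{Related works}
The theorem extends the noiseless i.i.d.\ case of \citet{cover1967}. Its original proof passes through a general convergence theorem for \emph{online locally consistent} learners. The simplest earlier proof that we know is that of \citet[Theorem 7 with Lemma 5]{ds2024}, stated for boundaries of measure zero. That paper also treats all measurable concepts on upper doubling spaces, which we do not consider.

Both proofs split $\X$ into a region with boundedly many mistakes and a remainder of small mass. We keep this split, which is theirs. To carry it out, the 2024 proof
\begin{enumerate}
  \item[(i)] shows that a \emph{mutually-labeling set} contains at most one mistake (Lemma 9);
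  \item[(ii)] shows that $B(x,r)$ is mutually labeling for $r < m(x)/3$, which requires comparing the margins of different points (Lemma 10);
  \item[(iii)] extracts a countable subcover from these balls; and
  \item[(iv)] controls visits to the remainder by the strong law for martingales (Lemma 5).
\end{enumerate}
We start instead from any countable base, whose sets may cross the boundary and may contain many mistakes. A mistake is charged to a set that is small compared with the margin \emph{of the mistaken point itself}. The counterpart of (i) is then the fact that a set has only one first visit. Step (ii) disappears because no two margins are compared, and step (iii) disappears because the family is countable from the start. Step (iv) becomes a union bound.

These devices have precedents. Assigning to each point a basic set inside a prescribed neighborhood is the textbook proof that a discrete subset of a separable metric space is countable. \citet{kulkarni1995} bound nearest neighbor distances along arbitrary sequences by covering numbers. Counting the visited cells of a countable partition is the \emph{sublinear measurable visits} condition of \citet{hanneke2021}. In that framework, \citet{bc2022} show that nearest neighbor learns finite unions of intervals, and \citet{blanchard2022} shows that a modified rule learns every measurable concept. The union bound over subsets of rounds is the usual one from balls-in-bins arguments.

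\section{Preliminaries}\label{sec:prelim}
Write $B(x,r)$ for the open ball. We use two immediate properties of the margin. The first is
\begin{equation}\label{eq:label}
\rho(x,x') \leq m(x)/2 \quad\Longrightarrow\quad c(x') = c(x).
\end{equation}
Indeed, if $m(x) > 0$ then $\rho(x,x') < m(x)$, and if $m(x) = 0$ then $x' = x$. The second, needed only for measurability, is that the sets $\{m < r\}$ are open:
\begin{equation}\label{eq:open}
\{x : m(x) < r\} = \bigcup_{c(u) \neq c(v)} B(u,r) \cap B(v,r).
\end{equation}
For ``$\subset$'' take $u = x$. For ``$\supset$'' note that $c(x)$ differs from at least one of $c(u)$ and $c(v)$.

\begin{definition}[Fitting set]
A set $U \subset \X$ \emph{fits} a point $x$ if $x \in U$ and $\diam U \leq m(x)/2$.
\end{definition}

If $U$ is Borel, then by \eqref{eq:open} so is the set $U \cap \{m \geq 2\diam U\}$ of points that it fits.

\section{Convergence of nearest neighbor}\label{sec:proof}
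Every finite list of sets gives a mistake bound.

\begin{lemma}[First-visit bound]\label{lem:visit}
Let $U_1,\ldots,U_k$ be Borel sets, let $A_k$ be the set of points that none of them fits, and let $\epsilon_k := \sup_{\mu\in\M}\mu(A_k)$. Then at most $k$ mistakes are made on instances outside $A_k$, and for all integers $T, n \geq 1$,
\[\Pr(M_T \geq k + n) \leq \binom{T}{n}\,\epsilon_k^{\,n}.\]
\end{lemma}

\begin{proof}
If $U_j$ fits $x_t$ and contains an earlier instance, then the nearest neighbor of $x_t$ is within distance $\diam U_j \leq m(x_t)/2$, so the prediction is correct by \eqref{eq:label}. Hence every mistake outside $A_k$ is the first visit to one of $U_1,\ldots,U_k$, and there are at most $k$ such rounds.

So if $M_T \geq k+n$, then some $n$ of the first $T$ instances lie in $A_k$. Given the past, each instance lies in $A_k$ with probability at most $\epsilon_k$. By successive conditioning, the instances of $n$ specified rounds all do so with probability at most $\epsilon_k^n$. Sum over the $\binom{T}{n}$ choices of rounds.
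\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
By separability, $\X$ has a countable base, such as the balls of rational radius centered on a countable dense set. List its sets, together with the singletons $\{x\}$ for $x \in N$, as $U_1,U_2,\ldots$ (repetitions are allowed). A point of positive margin is fitted by any small enough basic set containing it, and a point of $N$ is fitted by its singleton. So the sets $A_k$ of Lemma~\ref{lem:visit} decrease to a subset of $Z$. Since $\nu$ is finite, $\nu(A_k) \to 0$, and domination gives $\epsilon_k \to 0$.

Fix an integer $i \geq 1$ and take $k = n = \lceil T/i\rceil$. For all large $T$ we have $\epsilon_k \leq 4^{-i}$, and then Lemma~\ref{lem:visit} gives
\[\Pr\big(M_T \geq 2\lceil T/i\rceil\big) \leq 2^T\, 4^{-ik} \leq 2^{-T}.\]
By Borel--Cantelli, $\limsup_T M_T/T \leq 2/i$ almost surely. This holds for every $i$, so $M_T/T \to 0$ almost surely. The average loss lies between $0$ and $(\sup\ell)\,M_T/T$. \hfill$\blacksquare$

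\begin{remark}[Ergodically dominated processes]
Theorem 7 of \citet{ds2024} assumes only that for each $\epsilon > 0$ there is a $\delta > 0$ such that every Borel set of $\nu$-mass below $\delta$ is almost surely visited with upper frequency below $\epsilon$. That version follows without the union bound, since at most $k$ mistakes fall outside $A_k$ and $\nu(A_k) \to 0$.
\end{remark}

\section{Rates of convergence for nearest neighbor}\label{sec:rates}
Applied to a grid, Lemma~\ref{lem:visit} gives the mistake rate $T^{-1/(d+1)}$ of \citet[Theorem 5]{ds2023}, with no $o(1)$ in the exponent and with $d = 1$ allowed. We do not reprove their finer bounds in terms of the box-counting dimension of the boundary. Below, $\partial\X^r := \bigcup_{x\in\partial\X} B(x,r)$.

\begin{theorem}[Convergence rate against $\sigma$-smoothed adversaries]\label{thm:rate}
Let $\X$ be the Euclidean unit ball in $\mathbb{R}^d$ with uniform distribution $\nu$, and let the adversary be $\sigma$-smoothed, $0 < \sigma \leq 1$. Suppose the boundary has finite Minkowski content, in the sense that $\limsup_{r\to0}\nu(\partial\X^r)/r < \infty$. There is a constant $C$, depending only on $c$ and $d$, such that for each $p \in (0,1)$, with probability at least $1-p$,
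\[M_T \leq C\left(\frac{T}{\sigma}\right)^{d/(d+1)} + \log\frac{2T^2}{p} \qquad\text{for all } T \geq 1.\]
\end{theorem}

\begin{proof}
Since $\nu \leq 1$, the constant $L := \sup_{r>0}\nu(\partial\X^r)/r$ is finite. If $m(x) < r$, then a segment of length less than $r$ joins $x$ to a point with another label. The segment is connected and $c$ is locally constant off $\partial\X$, so the segment meets $\partial\X$. Thus $\nu\{m < r\} \leq \nu(\partial\X^r) \leq Lr$.

Fix $T$ and put $s := \lceil (T/\sigma)^{1/(d+1)}\rceil$. Cut $[-1,1]^d$ into $k = s^d$ cubes of side $2/s$, and let $U_1,\ldots,U_k$ be their intersections with $\X$. These cover $\X$ and have diameter at most $2\sqrt d/s$, so $A_k \subset \{m < 4\sqrt d/s\}$. Hence
\[k \leq 2^d\,(T/\sigma)^{d/(d+1)} \qquad\text{and}\qquad T\epsilon_k \leq \frac{4L\sqrt d\,T}{\sigma s} \leq 4L\sqrt d\,(T/\sigma)^{d/(d+1)}.\]
With $n := \lceil e^2T\epsilon_k + \log(2T^2/p)\rceil$, Lemma~\ref{lem:visit} gives
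\[\Pr(M_T \geq k+n) \leq \left(\frac{eT\epsilon_k}{n}\right)^n \leq e^{-n} \leq \frac{p}{2T^2}.\]
These probabilities sum over $T$ to less than $p$. Outside the corresponding events, $M_T \leq k+n-1$ for every $T$, which gives the claim with $C = 2^d + 4e^2L\sqrt d$.
\end{proof}

\end{document}
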